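# Updating an Alias Table without Rebuilding It: A Tight Trade-off between Table Size and Update Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An alias table samples one of $N$ events with one lookup and one comparison. It is usually regarded as a static structure, to be rebuilt whenever a rate changes. We ask how much of the table really has to be rewritten, and show that the answer depends on the number of spare buckets.

If the table may have $N+s$ buckets, with $0\le s\le N$, the optimal amortized cost of changing a rate by an amount comparable to the mean rate is $\Theta(N/(s+1))$. Rebuilding is therefore optimal for the classical table, while one percent of extra buckets allows constant amortized update time. The table remains exact, and sampling uses no rejection. The lower bound holds for randomized algorithms, with rates drawn independently from a known distribution.

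We also obtain the upper bound deterministically and in the worst case, provided that the bucket capacity can be fixed in advance and the minimum rate is at most polynomially smaller than that capacity. Both conditions are met by a large set of events that follows a known rate distribution.

## 1. Introduction

**The problem.** We are given a set of events with positive rates that change over time, and we want to sample events with probability proportional to their rates. For fixed rates, the standard solution is Walker's Alias method [14]. It distributes the total rate over $N$ equal buckets, each shared by at most two events, and its table can be built in linear time [9, 13].

D'Ambrosio, Bodlaender and Barkema [4] study the dynamic problem when the distribution of the rates is known. They propose three building blocks: the Complete Binary Tree, the Acceptance-Rejection method and the Alias method. They use only the first two, because an update to an alias table seems to call for a rebuild. We ask whether this is so, and whether knowledge of the rate distribution helps.

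**An illustrative example.** Let the buckets have capacity 1, and let all rates be slightly larger than 1. Laying the events end to end and cutting at the integers gives an alias table. If a rate in the middle changes, however slightly, every later threshold moves. We will show that, without spare buckets, no cleverer layout avoids this effect in general.

The known fast dynamic samplers avoid it by using rejection, and so bound the sampling time only in expectation. This applies to the structures of Hagerup, Mehlhorn and Munro [7] and of Matias, Vitter and Ni [10], to the multilevel methods of [4], and to the recent sampler of Hafner and Meligrana [6].

Two structures are closer to our question. The Dynamic Alias Table of Berenbrink et al. [2] supports unit changes to integer rates whose total is at least $N^2$. It lets the buckets become unequal and corrects the bias by rejection. Allendorf's Proposal Array [1] also uses rejection, and handles a change of size $\Delta$ in time $O(1+|\Delta|/\bar r)$, where $\bar r$ is the mean rate. Allendorf notes that no method is known for updating the alias table itself without a full reconstruction, even after a small change to one weight.

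A local repair is sometimes possible. Suppose that the last bucket, which may be incomplete, holds $0.2$ of event $a$ and $0.3$ of event $b$, and that the rate of $c$ grows by $0.1$. There is no room for a third event in this bucket. But if some event $e$ owns two whole buckets, we can replace those two and the last one by

$$(0.2\,a,\ 0.8\,e),\qquad (0.3\,b,\ 0.7\,e),\qquad (0.5\,e,\ 0.1\,c).$$

The table is exact again. The repair uses up two whole buckets of one event, and there may be no such buckets to begin with. The difficulty is to supply this kind of resource for arbitrary rates, and to recover it without stopping for a rebuild.

**Our main contributions.** We prove three results.

1. An exact alias table with at most $\lceil(1+\varepsilon)N\rceil$ buckets can be maintained under insertions, deletions and rate changes in amortized time $O((1+|\Delta|/\bar r)/\varepsilon)$, for arbitrary rates (Corollary 1).
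2. With a fixed capacity and a mild lower bound on one rate, the corresponding bound holds for every single update (Theorem 2). This covers rates that follow a known distribution (Corollary 2).
3. Every online algorithm that uses at most $N+s$ buckets can be forced to rewrite $\Omega(N/(s+1))$ buckets per update on average, by updates of size $O(\bar r)$ (Theorem 3).

Tables with more buckets than events go back to the alias-urn method of Peterson and Kronmal [12], where they speed up static sampling. To our knowledge, their effect on updates has not been studied.

**Organization of this paper.** Section 2 fixes the model. Section 3 develops four basic tools, which Section 4 combines into dynamic alias tables. Section 5 proves the lower bound, and Section 6 lists what remains open.

## 2. Problem Statement and Assumptions

Event $i$ has a real rate $r_i>0$, and $R=\sum_i r_i$. An *update* changes one rate by an amount $\Delta$. Insertions and deletions are changes from and to zero. The set of events is never empty.

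An *alias table of capacity $B$* is an array of $m=\lceil R/B\rceil$ buckets. Bucket $j$, for $0\le j<m$, stores two event labels $a_j,b_j$ and a threshold $t_j\in[0,1]$. To sample, we draw $u$ uniformly from $[0,R/B)$ and put $j=\lfloor u\rfloor$. We return $a_j$ if $u-j<t_j$, and $b_j$ otherwise.

The *share* of an event in bucket $j$ is $B$ times the length of the set of values $u$ in that bucket for which the event is returned. We require that the shares of each event add up to exactly its rate. In every bucket except possibly the last, the shares add up to $B$. Walker's table is the case $B=R/N$.

> **Problem.** If an alias table for $N$ events may have $N+s$ buckets, how quickly can it be kept exact under updates?

As in [4], we compute with real numbers at unit cost. We use arithmetic, comparisons, and floors of numbers that are polynomially bounded in $N$. All our structures are deterministic, use $O(N)$ space and are initialized in $O(N)$ time. The lower bound counts only the buckets that are rewritten, created or removed.

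## 3. Data Structures

In this section and the next, we measure rates in units of $B$ unless $B$ is written explicitly. A *piece* is a portion of the rate of one event, and carries the label of that event. A *fragment* is a piece of size less than 1 that is set apart to share a bucket with another such piece.

### 3.1 Packing

We need the usual construction of an alias table [9, 13, 14] in a form that allows a non-integer total.

**Lemma 1 (Packing).** *Any $p\ge1$ pieces of nonnegative sizes, with total $w\ge p-1$, can be packed in time $O(p+w)$ into $\lfloor w\rfloor$ full buckets and one fragment of size $w-\lfloor w\rfloor$.*

*Proof.* We fill one bucket at a time, preserving $w\ge p-1$ for what is left. If all pieces have size at least 1, then $w\ge p$, and we fill a bucket from any one of them.

Otherwise, take a piece of size $x<1$. If it is the only piece, it is the fragment. If not, take another piece, of size $y$, choosing $y\ge1$ when possible. When this is impossible, the other $p-2$ pieces total at most $p-2$. So $x+y\ge1$ in both cases. Fill a bucket with the first piece and an amount $1-x$ of the second. Both $w$ and $p$ decrease by one.

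With separate lists for sizes below 1 and at least 1, each bucket takes constant time. ∎

### 3.2 Grouping

To keep repairs local, we apply Lemma 1 to small groups of pieces.

**Lemma 2 (Grouping).** *Objects with sizes in $(0,A]$ can be kept in groups of total size in $[A,2A)$, apart from at most one group of total size below $A$. Inserting, deleting or resizing $O(1)$ objects dissolves $O(1)$ groups and creates $O(1)$ groups.*

*Proof.* Dissolve the affected groups and the exceptional group. The objects now without a group have total size $O(A)$. Scan them, closing a group as soon as its total reaches $A$. ∎

### 3.3 Chains of triples

Each group leaves a fragment, and these fragments must also end up in full buckets. From now on, sums and negatives of fragment sizes are taken modulo 1. Two fragments of nonzero sizes $a$ and $-a$ can be *paired*: together they fill a bucket, whatever their labels. A fragment of size zero needs no partner.

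A *triple* consists of three fragments whose sizes sum to zero modulo 1. Its actual total is thus 0, 1 or 2. In the introductory example, $e$ supplied the triple $(0.8,0.7,0.5)$. For now, assume that we can request triples with any prescribed sizes and return them later. Section 4.1 implements these operations.

**Lemma 3 (Chain).** *If $a_1+\dots+a_k=0$ modulo 1, there are $k$ triples whose fragments can be paired among themselves, except for $k$ fragments of sizes $-a_1,\dots,-a_k$.*

*Proof.* Put $p_j=a_1+\dots+a_j$, so that $p_0=p_k=0$. Take the triples $(-p_{j-1},-a_j,p_j)$ for $1\le j\le k$. For $j<k$, pair $p_j$ from triple $j$ with $-p_j$ from triple $j+1$. ∎

### 3.4 Rotors

If we add a chain after every update, the number of triples grows without bound. When the sizes lie in a small finite group, we can make old and new triples cancel.

We combine two familiar ideas. One is averaging over all translates, as in the proof that the order of a finite group annihilates its homology in positive degrees [3]. The other is to replace an average by a counter that cycles through the choices, as in rotor-routing [8]. Write $\mathbb Z_D$ for the group of multiples of $1/D$ modulo 1.

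**Lemma 4 (Rotors).** *Let $D$ be odd, and let $F$ be a changing multiset of fragments whose sizes lie in $\mathbb Z_D$ and sum to zero. After $O(D^2)$ preprocessing, we can maintain a set of triples, and a pairing of all their fragments and those of $F$, such that:*

*(a) a change that adds or removes $k$ fragments in total needs $O(k)$ requests or returns of triples, and $O(k)$ further time;*

*(b) after any sequence of changes, there are at most $|F|+3D^3$ triples.*

*Proof.* Consider the abelian group generated by symbols $[a]$, for $a\in\mathbb Z_D$, with relations $[0]=0$ and $[-a]=-[a]$. Since $D$ is odd, a multiset of fragments can be completely paired exactly when its symbols sum to zero.

We start from empty $F$. For a given change, let $a_1,\dots,a_k$ list the added sizes and the negatives of the removed sizes. These sum to zero. With $p_j$ their prefix sums, the symbol sum of $F$ increases by

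$$\sum_j[a_j]=\sum_j\big([p_{j-1}]+[a_j]+[-p_j]\big).$$

It therefore suffices to compensate for *elementary changes* $[a]+[b]+[c]$ with $a+b+c=0$. There are $D^2$ types $(a,b,c)$.

(a) We maintain an integer flow $\varphi$ on the complete graph on $\mathbb Z_D$, with $\varphi(y,x)=-\varphi(x,y)$. Whenever $\varphi(x,y)>0$, we hold a list of $\varphi(x,y)$ copies of the triple $(-x,\,x-y,\,y)$. The symbol sum of this triple is

$$\sigma(x,y)=[y]-[x]-[y-x].$$

As $\sigma(y,x)=-\sigma(x,y)$ and $\sigma(x,x)=0$, the symbol sum of all our triples is linear in $\varphi$.

Each type has a counter $x\in\mathbb Z_D$, its *rotor*. For an elementary change of type $(a,b,c)$, we add one unit of flow around the triangle

$$x\to x+a\to x+a+b\to x,$$

ignoring loops, and then advance that rotor by $1/D$. Each of the at most three arcs adds or removes one triple. The values of $\sigma$ around the triangle sum to $-[a]-[b]-[c]$, as required.

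After the whole change, the total symbol sum is again zero. We keep all surviving pairs. The $O(k)$ fragments without a partner then have symbol sum zero, and we pair them using an array indexed by size.

(b) The number of triples is $\|\varphi\|=\sum_{\{x,y\}}|\varphi(x,y)|$. Let $C_a$ be the sum, over all $x\in\mathbb Z_D$, of the unit flows on the arcs $x\to x+a$. Then $\|C_a\|\le D$, $C_0=0$ and $C_{-a}=-C_a$. Hence $[a]\mapsto C_a$ defines a homomorphism.

A full turn of the rotor of type $(a,b,c)$ adds exactly $C_a+C_b+C_c$ to $\varphi$. After $n$ uses of this type, each of its $D$ triangles has been used $\lfloor n/D\rfloor$ or $\lceil n/D\rceil$ times. Its contribution is therefore within $3D$, in norm, of $\frac nD(C_a+C_b+C_c)$.

All elementary changes so far add up to $\sum_{f\in F}[f]$. Summing over the $D^2$ types and applying the homomorphism gives

$$\Big\|\varphi-\frac1D\sum_{f\in F}C_f\Big\|\le3D^3 .$$

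Thus $\|\varphi\|\le|F|+3D^3$. ∎

## 4. Multilevel Methods

Our tables have two levels. The lower level packs most of the rate in small groups and supplies triples. The upper level uses the triples to pair the fragments left by the groups.

We first work with a fixed capacity. We assume that there are at most $N$ events and that, at all times,

$$N+s\le R/B\le4N, \tag{1}$$

where $0\le s\le N$ is an integer. We divide each update into $\lceil|\Delta|/B\rceil$ equal *steps*, so that (1) also holds between steps. If $s$ is below a fixed constant, rebuilding with Lemma 1 takes time $O(N)=O(N/(s+1))$. We may therefore assume that $s$ is large, and in particular that $s\ge100$.

### 4.1 Bundles and blocks

Fix an integer $K\ge100N/s$. We allow a fixed amount $\lambda\in[0,1)$ of one event to be withheld for the upper level. Every rate, less the withheld amount, is cut into pieces of size $K$ and at most one smaller positive piece. There are at most $N+4N/K$ pieces, and a step affects $O(1)$ of them. A piece is *light* if its size is below 1, and *heavy* otherwise. There are at most $N$ light pieces.

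**Bundles.** A light piece of size $w$ has *deficit* $1-w$ and *load* $1-w+1/K$. A light piece with load above $1/2$ forms a *bundle* by itself. The others are grouped into bundles by Lemma 2, applied to their loads with $A=1/2$.

Every bundle has at most $K$ pieces and a total deficit $\delta\in(0,1)$. By Lemma 1, it fills some buckets and leaves an amount $1-\delta$ with a single label. We put this amount in a bucket of its own, and the bundle places an *order* for one piece of size $\delta$ to complete that bucket.

A requested triple is also an order, for three pieces. The *price* of an order is its total size, or $1/2$ if that is larger. All prices lie in $[1/2,2]$.

**Blocks.** The heavy pieces are grouped into *blocks* by Lemma 2 with $A=K$. There are at most $4N/K+1$ blocks. A block with $p$ pieces and total size $w$ has *budget* $w-p$. Every order is assigned to a block, and the total price assigned to a block never exceeds its budget. A block thus has at most $2K$ pieces and $4K$ orders.

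To pack a block, we first cut off the ordered pieces, one at a time. The budget guarantees that a total of at least $p$ always remains. So one of the $p$ pieces still has size at least 1, and can supply the next ordered piece. We then apply Lemma 1 to what remains. All this takes time $O(K)$, and leaves one fragment, the *remainder* of the block.

We count as one more remainder a dummy fragment of size $\lceil R\rceil-R$. Suppose that all remainders, all fragments of triples and all parts of the withheld amount have been paired. Then we have exactly $\lceil R\rceil$ full buckets. If the dummy is nonzero, we put its bucket last, with the dummy on top, where the sampler never reaches it. The result is an exact alias table.

Each bucket is linked in both directions to the bundle, block or fragments that it comes from. Vacant array positions are filled from the end. Creating, removing, moving or relabelling a bucket therefore takes constant time.

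**Lemma 5 (Lower level).** *As long as at most $s/4$ triples are in use:*

*(a) there are at most $4N/K+2$ remainders, and their sizes together with $\lambda$ sum to zero modulo 1;*

*(b) a triple can be requested or returned in time $O(K)$, without changing the size of any other fragment;*

*(c) a step takes time $O(K)$, removes and creates $O(1)$ remainders, and leaves the sizes of all other fragments unchanged.*

*Proof.* (a) The count follows from the number of blocks. Triples have integer totals. Modulo 1, the block remainders therefore sum to the total size of the heavy pieces minus the total deficit of the light ones. This equals $R-\lambda$ modulo 1, and the dummy contributes $-R$.

For (b) and (c), we first show that some block can always accept another order. The total budget minus the total deficit equals the total size of all pieces minus their number. By (1), this is at least $s-1-4N/K$.

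The price of a bundle's order is at most the bundle's load, except possibly for one bundle. So these prices total at most the total deficit plus $N/K+1/2$. The triples cost at most $s/2$. The unused budget is therefore at least

$$\frac s2-\frac{5N}K-\frac32\;\ge\;0.45s-1.5\;\ge\;0.08s+2\;\ge\;2\Big(\frac{4N}K+1\Big).$$

Hence some block has unused budget at least 2. We keep all such blocks in a linked list.

(b) Assign the new order to a block from the list, or cancel the returned order, and repack that block. Its remainder keeps its size, because the order has an integer total. Repacking may change the labels of $O(K)$ ordered pieces and of the remainder. We write the new labels into the buckets that contain them, which has no further effect.

(c) The step replaces $O(1)$ bundles. We cancel their orders and pack the new bundles, which place $O(1)$ new orders.

It also replaces $O(1)$ blocks. An event from which a total of $r$ is cut into pieces contributes

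$$\lfloor r/K\rfloor(K-1)+\max\{0,(r\bmod K)-1\}$$

to the total budget. This function of $r$ is continuous, with slopes 0 and 1. So the total budget of the new blocks is at least that of the dissolved blocks minus 1.

Assign the $O(K)$ orders of the dissolved blocks to the new blocks in turn, moving to the next block when an order does not fit. If orders are left over, each new block has unused budget below 2, so the leftover orders have total price $O(1)$. Each price is at least $1/2$, so there are only $O(1)$ of them.

Assign these orders and the new ones to blocks from the list. Finally, repack the $O(1)$ blocks that are new or whose orders changed, and update labels as in (b). No other remainder is affected. ∎

To initialize, we assign the orders of the bundles, which determines the sizes of the remainders. We then assign all initial triples, and only afterwards pack each block once. This takes time $O(N)$.

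### 4.2 Alias table with chains

The simplest upper level adds one short chain per step and occasionally starts afresh.

**Theorem 1 (Amortized updates).** *Under (1), an alias table of capacity $B$ can be maintained in amortized time*

$$O\Big(\big(1+|\Delta|/B\big)\,\frac N{s+1}\Big)$$

*per update.*

*Proof.* Take $K=\lceil100N/s\rceil$ and $\lambda=0$. Initially, pair the remainders with the free fragments of one chain from Lemma 3. This uses at most $0.04s+2\le s/8$ triples.

After a step, only the new remainders and the former partners of the removed ones lack a partner. There are $O(1)$ of them. Their sizes sum to zero, since this holds for all fragments together and for every surviving pair. We pair them using a new chain of $O(1)$ triples. By Lemma 5, the step takes time $O(K)$.

When the number of triples would exceed $s/4$, we rebuild in time $O(N)$. There are $\Omega(s)$ steps between rebuilds. ∎

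Choosing a new capacity from time to time removes assumption (1).

**Corollary 1 (Arbitrary rates).** *For $0<\varepsilon\le1$, an alias table with at most $\lceil(1+\varepsilon)n\rceil$ buckets, where $n$ is the current number of events, can be maintained in amortized time $O((1+|\Delta|/\bar r)/\varepsilon)$ per update. Here $\bar r$ is the mean rate before the update.*

*Proof.* We work in phases. If a phase starts with $n_0$ events and total rate $R_0$, apply Theorem 1 with

$$B=\frac{R_0}{(1+\varepsilon/2)n_0},\qquad N=n_0+\lfloor\varepsilon n_0/8\rfloor,\qquad s=\lfloor\varepsilon n_0/4\rfloor .$$

The first update that takes the sum of $1+|\Delta|/B$ over the phase above $\varepsilon n_0/8$ is handled by starting a new phase. Until then, $|n-n_0|\le\varepsilon n_0/8$ and

$$N+s\le(1+3\varepsilon/8)n_0\le R/B\le(1+5\varepsilon/8)n_0\le(1+\varepsilon)n .$$

So (1) and the size bound hold. Moreover, $\bar r=\Theta(B)$ and $N/(s+1)=O(1/\varepsilon)$. Charging $O((1+|\Delta|/B)/\varepsilon)$ to each update of the phase, including the last, pays for the $O(n_0)$ cost of starting the next one. ∎

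### 4.3 Alias table with rotors

To avoid rebuilds altogether, we reduce real fragment sizes to the small cyclic groups of Lemma 4. We round the sizes to a fine grid and let a single event absorb all rounding differences exactly. This is where a minimum rate is useful. The Chinese remainder theorem then splits the grid into a constant number of small groups.

**Theorem 2 (Worst-case updates).** *Fix $\gamma>0$ and assume (1). Suppose that $s\le\sqrt N$, or that one designated event always has rate at least $B/N^\gamma$. Then the bound of Theorem 1 holds in the worst case for every update, with a constant that depends only on $\gamma$.*

*Proof.* Put $L=\lceil5+10\gamma\rceil$ and $K=\lceil100LN/s\rceil$. For $1\le j\le L$, let $D_j$ be the largest power of the $j$-th odd prime that does not exceed $s^{1/4}$. We may assume that $s$ is large in terms of $\gamma$, so that every $D_j\ge s^{1/5}$. Then $Q=D_1\cdots D_L$ is polynomial in $s$ and satisfies $Q\ge s^{1+2\gamma}$.

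*The reserve.* We set apart one piece, the *reserve*, of size $\omega$.

- If $s>\sqrt N$, we withhold $\omega=\lambda=N^{-\gamma}$ from the designated event.
- If $s\le\sqrt N$, we put $\lambda=0$ and request the triple $(\frac12,\frac12,0)$ once. Its first fragment is the reserve, so $\omega=\frac12$. We count its second fragment among the remainders.

In both cases there are at most $M=4N/K+3\le s/2$ remainders, their sizes together with $\omega$ sum to zero modulo 1, and $M/Q\le\omega$.

*Rounding.* For each remainder of size $f$, let $\hat f=\lceil Qf\rceil/Q$ and $t=\hat f-f$, so that $0\le t<1/Q$. Request the triple $(-f,-t,\hat f)$. Pair its first fragment with the remainder, and its second with a fragment of size $t$ cut from the reserve. The reserve suffices because $M/Q\le\omega$.

The unpaired fragments are now those of sizes $\hat f$, together with the rest of the reserve. Modulo 1, the latter has size

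$$\omega-\sum t=\omega+\sum f-\sum\hat f=-\sum\hat f .$$

So at most $M+1$ fragments are unpaired, and their sizes lie in $\mathbb Z_Q$ and sum to zero.

*Splitting.* By the Chinese remainder theorem, $\mathbb Z_Q=\mathbb Z_{D_1}\oplus\dots\oplus\mathbb Z_{D_L}$. For each unpaired fragment, write its size as $a=a_1+\dots+a_L$ with $a_j\in\mathbb Z_{D_j}$. Apply Lemma 3 to $(a,-a_1,\dots,-a_L)$. With $L+1$ triples, this provides a partner for the fragment and leaves new fragments of sizes $a_1,\dots,a_L$.

Let $F_j$ collect the fragments $a_j$. Since the sum is direct, the sizes in each $F_j$ sum to zero. We pair each $F_j$ using Lemma 4. All fragments are now paired.

*Number of triples.* The reserve and the rounding use at most $M+1$ triples. The splitting uses at most $(L+1)(M+1)$, and the rotors at most $L(M+1+3s^{3/4})$. For large $s$, the total is at most

$$4L(M+1)+3Ls^{3/4}\le0.16s+16L+3Ls^{3/4}\le s/4 .$$

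In each step we compute the net change first and perform returns before requests. The limit of Lemma 5 is then respected throughout.

*Time.* A step replaces $O(1)$ remainders. It therefore replaces $O(1)$ rounding triples and changes the rest of the reserve. This replaces $O(1)$ splitting chains and $O(1)$ members of each $F_j$. By Lemma 4, the step makes $O(L)$ requests and returns in all, each in time $O(K)$.

One cost remains. If the reserve changes its label, the at most $M+1$ fragments cut from it must be relabelled. For $s>\sqrt N$ this never happens. For $s\le\sqrt N$ it takes time $O(s)=O(K)$. A step thus takes time $O(LK)=O(L^2N/s)$. ∎

We now return to the setting of [4], where the rates follow a known distribution on $[r_{\min},r_{\max}]$, with $r_{\min}>0$ and mean $E[r]$. The mean tells us which capacity to choose, and the minimum provides the reserve.

**Corollary 2 (Known rate distribution).** *Let $0<\varepsilon\le1$ and $N\ge r_{\max}/r_{\min}$. Suppose that the rates of $N$ events stay in $[r_{\min},r_{\max}]$, and that their average stays within a factor $1\pm\varepsilon/3$ of $E[r]$. Then an alias table with at most $\lceil(1+3\varepsilon)N\rceil$ buckets can be maintained in worst-case time*

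$$O\Big(\frac{r_{\max}}{\varepsilon\,E[r]}\Big)$$

*per rate change.*

*Proof.* Take $B=E[r]/(1+2\varepsilon)$ and $s=\lfloor\varepsilon N\rfloor$. Then $(1+\varepsilon)N\le R/B\le(1+3\varepsilon)N$, and $r_{\min}\ge r_{\max}/N\ge B/N$. Apply Theorem 2 with $\gamma=1$. ∎

The ratio $r_{\max}/E[r]$ is the expected sampling cost of the Acceptance-Rejection method [4, Theorem 2]. Here it appears in the worst-case update cost, while a sample takes one lookup. For a non-decreasing rate density the ratio is at most 2, so every update takes time $O(1/\varepsilon)$.

## 5. Lower Bound

We now show that the factor $N/(s+1)$ is necessary. The proof counts dimensions over $\mathbb Q$, in the spirit of the algebraic lower bounds for partial sums of Fredman [5] and of Pătraşcu and Demaine [11].

For a table $T$, let $H(T)$ be the bipartite graph on events and buckets with an edge for each positive share. It has no isolated vertices, and every bucket has degree at most 2.

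**Lemma 6.** *Let $T$ be an alias table of capacity $B$, with $m\le N+s$ buckets, for $N$ rates that are linearly independent over $\mathbb Q$. Then:*

*(a) $m\ge N-2$;*

*(b) the rates, the capacity and all shares of $T$ span a space of dimension at most $N+s+3$ over $\mathbb Q$.*

*Proof.* In a component of $H(T)$ that avoids the last bucket, the rates sum to a positive integer multiple of $B$. Two such components would give a rational relation between the rates. So $H(T)$ has at most two components, and a spanning forest has at least $N+m-2$ edges. There are at most $2m$ edges in all, which gives (a).

At most $m-N+2\le s+2$ edges lie outside the forest. The sum of the shares at any vertex is a rate, or $B$, or $R-(m-1)B$. By removing leaves one at a time, we express every share on the forest as an integer combination of these sums and the shares outside the forest. This gives (b). ∎

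For the hard instance, put $\theta=24(s+1)/N$ and let $U$ be uniform on $(0,\theta/4)$. Let $\rho$ be the distribution of a rate that equals $1+U$ with probability $\theta$, and $2+U$ otherwise. The $N$ initial rates are drawn independently from $\rho$. Each update picks a uniformly random event and redraws its rate from $\rho$.

We will see that every small table for such rates consists mostly of long paths. By Lemma 6(b), only a few updates on these paths can be repaired locally.

**Theorem 3 (Lower bound).** *Let $s\ge0$ be an integer and $N\ge3200(s+1)$. Consider any online algorithm that maintains an alias table with at most $N+s$ buckets for this instance. It may be randomized, know $\rho$ and change the capacity. During any fixed window of $200(s+1)$ consecutive updates, it rewrites at least $N/400$ buckets in expectation.*

*Proof.* Put $h=200(s+1)$ and $d=\lfloor N/(16h)\rfloor\ge1$. Let $T$ and $T'$ be the tables before and after the window, with capacities $B$ and $B'$. Let $c$ be the number of array positions at which they differ, including positions present in only one of them. Almost surely, all rates ever drawn are linearly independent over $\mathbb Q$.

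*The shape of $T$.* Let $\ell$ be the number of rates below 2 at the start of the window. It is binomial with mean $24(s+1)$. By Chebyshev's inequality, with probability at least $5/6$,

$$12(s+1)\le\ell\le36(s+1).$$

Fix a history up to the start of the window for which this holds. This also fixes $T$. We have $R\le2N-\ell+6(s+1)\le2N-6$, and Lemma 6(a) gives $R/B>m-1\ge N-3$. Hence $B<2$, and all but at most $\ell$ events have degree at least 2 in $H(T)$.

Call a vertex *irregular* if its degree is not 2 or if it is the last bucket. The number $e$ of edges satisfies $2N-\ell\le e\le2N+2s$. We bound the total degree of the irregular vertices.

- Events of degree 1 contribute at most $\ell$.
- Over events of degree at least 3, the sum of $\deg-2$ is at most $2s+\ell$. They contribute at most $3(2s+\ell)$.
- Buckets of degree 1 contribute $2m-e\le2s+\ell$.
- The last bucket contributes at most 2.

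The total is at most $8s+5\ell+2\le h$. A shortest path from the set of irregular vertices is determined by its starting vertex, its first edge and its length. So at most $h(2d+1)$ vertices lie within distance $2d$ of that set.

*Isolated updates.* Let $x_1,\dots,x_h$ be the events updated in the window. They are uniform and independent of each other and of $T$. Call $j$ *good* if no irregular vertex, and no $x_i$ with $i\ne j$, lies within distance $2d$ of $x_j$ in $H(T)$.

A ball of radius $2d$ without irregular vertices has at most $4d+1$ vertices. So $j$ fails to be good with probability at most

$$\frac{h(2d+1)+h(4d+1)}N\le\frac{8hd}N\le\frac12 .$$

The number $G$ of good indices therefore has expectation at least $h/2$. We claim that

$$c+2\ge(G-s-3)\,d/2. \tag{2}$$

*Proof of (2) when $B'\ne B$.* For each of the at least $N-h$ events that were not updated, the ratio of rate to capacity has changed. Such an event must occur, in $T$ or in $T'$, at a position that differs or is last in one of the tables. There are at most $c+2$ such positions, each involving at most four events. So $c+2\ge(N-h)/4\ge hd/2$, which implies (2).

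*Proof of (2) when $B'=B$.* Call a bucket of $T$ *kept* if the tables agree at its position and that position is last in neither. Call the other buckets of $T$ *lost*; there are at most $c+2$ of them. Let $W$ be the space of Lemma 6(b) for $T'$. It contains $B$, all final rates and all shares in kept buckets.

For a good $j$, let $S_j$ be the component of $x_j$ in the graph obtained from $H(T)$ by deleting the kept buckets. Suppose that $S_j$ lies within distance $d$ of $x_j$ in $H(T)$. Then all its buckets are full, and $x_j$ is its only updated event. The old rates of its events sum to a multiple of $B$ plus some shares in kept buckets. All these rates except that of $x_j$ are also final rates. Hence the old rate of $x_j$ lies in $W$.

The old rates of distinct updated events, together with the $N$ final rates, are linearly independent. Since $\dim W\le N+s+3$, the situation above occurs for at most $s+3$ good indices.

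For every other good $j$, the connected graph $S_j$ leaves the ball of radius $d$ around $x_j$. It therefore contains a vertex at each distance $1,\dots,d$ from $x_j$. Those at odd distances are lost buckets, so the ball contains at least $d/2$ lost buckets. The balls of different good indices are disjoint. This proves (2).

*Conclusion.* We have $s+3\le h/4$ and $d\ge N/(32h)$. Taking expectations in (2), for the fixed history, gives

$$E[c]\ge\frac h4\cdot\frac N{64h}-2=\frac N{256}-2\ge\frac N{320}.$$

Such histories have probability at least $5/6$, so the unconditional expectation is at least $N/400$. ∎

All rates in this instance lie in $[1,3]$, so $|\Delta|=O(\bar r)$. Corollary 1 with $\varepsilon=s/N$ gives a matching upper bound for $s\ge1$, and rebuilding gives one for $s=0$. When $N<3200(s+1)$, the claimed cost is constant and the lower bound is trivial. The optimal amortized time for updates of size $O(\bar r)$ is therefore $\Theta(N/(s+1))$ for all $0\le s\le N$.

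## 6. Conclusions

The cost of updating an alias table is inversely proportional to its number of spare buckets. This confirms the assessment in [4] for the classical table. It also shows that a slightly larger table is a fully dynamic structure, and that a known rate distribution lets it run without any rebuild.

Three questions remain. First, for $s>\sqrt N$ our worst-case bound needs one event whose rate stays above $B/N^\gamma$, and we do not know whether this is necessary. Second, the lower bound uses real rates from a distribution that depends on $s/N$. A fixed distribution, or short integer rates, may allow constant update time with $o(N)$ spare buckets. Third, we have not implemented these structures. The constants in Theorem 2 are very large, and an experimental study should start from the simpler table of Section 4.2.
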